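# Calming without a warm start: Gibbs sampling for bilinear inverse problems in logarithmically many sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calming replaces the structural equation of a nonlinear inverse problem by a penalty and treats the state as a second unknown. Its existing theory is local and assumes concavity. We give a global theory for equations that are affine in the coefficient and in the state. The priors are Gaussian, and the coefficient is restricted to a bounded convex set. Under explicit inequalities for the residual and the effective dimension, the two-block Gibbs sampler mixes from every starting point in logarithmically many sweeps, whatever the dimension of the discretization.

A Carleman weight yields these inequalities for the recovery of a sufficiently smooth potential in the wave equation from one boundary measurement, given a positive initial displacement and the usual geometric conditions. At noise level $n^{-1/2}$, mixing takes $\log_2 n+O(1)$ sweeps. The calmed posterior contracts at the minimax rate, and a suitably scaled prior gives honest credible balls of minimax radius. Under additional smoothness, one further Gaussian draw samples the ordinary posterior up to a vanishing error in total variation.

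For periodic Darcy and Schrödinger equations with interior data, the same mixing bound holds without any stability estimate, provided that the penalty weight is a small multiple of $n$. In a Schrödinger example, a large multiple makes the sampler exponentially slow, and the pCN algorithm for the ordinary posterior, started from the prior, needs superpolynomial time.

*AMS 2020 Subject Classification:* Primary 62F15. Secondary 65C05, 35R30, 62G15.

*Keywords:* calming, Gibbs sampler, cold start, Carleman estimate, effective dimension, credible sets.

## 1 Introduction

Posterior contraction is now known for many nonlinear inverse problems; see Nickl (2023). Less is known about how to reach the region where the posterior concentrates. Nickl and Wang (2024) proved polynomial mixing of a Langevin algorithm started close to the truth, and constructed such a start for a Schrödinger model. Wang (2026) did so for Darcy's problem by relaxing the PDE constraint. His construction, like the linear method of Koers, Szabó and van der Vaart (2024), begins by estimating the state from interior data. He names problems with boundary measurements as a class to which it does not readily apply. Bandeira, Maillard, Nickl and Wang (2023) built regression models in which local samplers need exponential time from a cold start.

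Spokoiny (2019) proposed *calming*: make the state a parameter, give it a prior, and penalize violations of the structural equation. He obtained concentration and Gaussian approximation in terms of an effective dimension. These results assume that the expected penalized log-likelihood is concave on a local set to which the prior is restricted. That paper also predicts a logarithmic number of steps for an iterated Bayes scheme, but contains no theorem on this point. Its main practical question is therefore open: can calming deliver valid inference to someone who does not already know roughly where the truth is?

We answer this question for structural equations that are affine in each of the two unknowns. The contributions are as follows.

1. **Global mixing.** Under the conditions of Section 3, the Gibbs sampler is within $2^{-k}$ of the calmed posterior after $k$ sweeps, from every start, once $k$ exceeds a logarithmic threshold (Theorem 3.1). The penalized likelihood has exactly one stationary point (Theorem 3.2). Stronger conditions on the dimension and the bias give Gaussian approximation and coverage, still without assuming concavity.

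2. **Boundary data.** We verify all conditions for a wave equation in any space dimension, where the state is not observed (Theorem 4.1). One procedure then has logarithmic mixing, the minimax rate and honest credible balls. For smoothness $s\ge6d$ it also yields a draw from the ordinary posterior, up to a vanishing error (Theorem 4.2).

3. **Interior data and a separation.** For Darcy and Schrödinger equations, logarithmic mixing requires neither identifiability nor a well-posed forward problem (Theorem 4.3). In a Schrödinger example, a resonance traps the pCN algorithm for every step size. The calmed sampler crosses the resonance when the penalty weight is small and fails to cross it when the weight is large (Theorem 4.4).

The idea is simple. Near a reference pair, the residual of the equation is an affine function plus a single bilinear term. Suppose that the data and the linearized equation dominate this term uniformly over all admissible coefficients. Then each sweep reduces the distance to the truth by a fixed factor, however large that distance is. With interior data, the domination follows from a small penalty weight. With boundary data, it follows from a Carleman estimate. Close to the truth, two copies of the chain can be coupled at a geometric rate.

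Several ingredients come from earlier work.

- Residual penalties were studied by van Leeuwen and Herrmann (2016). Bayesian versions appear in Fang, Da Silva, Kuske and Herrmann (2018) and, with blockwise samplers, in Nguyen, Schneider and Taghizadeh (2026). Cottom and Olsson (2026) discuss how such posteriors differ from the ordinary one. Spokoiny (2023) treats the bilinear error-in-operator model.
- Carleman estimates entered coefficient problems through Bukhgeim and Klibanov (1981). Their use as weights that make a deterministic method globally convergent is due to Klibanov and co-authors (see Beilina and Klibanov, 2015) and to Baudouin, de Buhan and Ervedoza (2013). The last paper is the closest deterministic precursor of Theorem 4.1, and we use its estimate.
- Fast mixing of Gibbs samplers is known under global strong log-concavity or a global Dobrushin condition; see Wang and Wu (2014), Vono, Paulin and Doucet (2022), and Ascolani, Lavenant and Zanella (2024). Our local coupling is of Dobrushin type.
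- The log-Sobolev argument in Theorem 3.3 follows Kasprzak, Giordano and Broderick (2025) and Katsevich and Spokoiny (2025). The dimension dependence in that theorem is not new. What we add is that localization is proved instead of assumed.

Some questions are left open. We count sweeps, not arithmetic operations. The tuning uses known smoothness and a priori bounds. The calmed credible sets are conservative, and we do not claim that they are efficient. The boundary-data result concerns a potential and does not cover an unknown wave speed.

Section 2 describes the method and Section 3 states the general results. Section 4 treats the differential equations. Proofs are in Section 5, and the appendix collects the tools.

## 2 Bilinear Gaussian inverse problems

Let a coefficient $f^\dagger$ and a state $g^\dagger$ satisfy $R(f^\dagger,g^\dagger)=0$. The residual $R$ takes values in a Hilbert space and is affine in each argument. We observe
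$$Y=y^*+\sigma\varepsilon,\qquad y^*=Og^\dagger ,$$
where $O$ is linear and $\varepsilon$ is Gaussian white noise on a Hilbert space. Put $n=\sigma^{-2}$. If the equation has a unique solution $g_f$, the forward map is $A(f)=Og_f$. It is nonlinear in general.

### 2.1 Calming through the residual

Fix finite-dimensional Euclidean spaces $\mathcal X$ for $f$ and $\mathcal V$ for $g$. Their dimensions will not enter any bound. Let $\Theta\subset\mathcal X$ be compact and convex with nonempty interior. Take independent priors $\mathcal N(0,G^{-2})$ for $f$ and $\mathcal N(0,\Gamma^{-2})$ for $g$, and restrict the first to $\Theta$. The *calmed posterior* $\pi$ on $\Theta\times\mathcal V$ has density proportional to $\exp\mathcal L$, where
$$\mathcal L(f,g)=n\langle Y,Og\rangle-\frac n2\|Og\|^2-\frac\lambda2\|R(f,g)\|^2-\frac12\|Gf\|^2-\frac12\|\Gamma g\|^2 .$$

Spokoiny (2019) penalizes $\|g-A(f)\|^2$. Integrating out $g$ then gives a weighted least squares criterion in $A(f)$, so the nonlinearity of $A$ remains. For an equation $P_fg=\psi$, the residual is $P_f(g-g_f)$. Our penalty is thus calming in a metric that depends on $f$, and it can be evaluated without solving the equation.

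### 2.2 Alternating optimization and the Gibbs sampler

Given $f_0\in\Theta$, sweep number $k$ draws
$$g_k\sim\pi(\,\cdot\mid f_{k-1}),\qquad f_k\sim\pi(\,\cdot\mid g_k).$$
The first law is Gaussian, and the second is a Gaussian law restricted to $\Theta$. Write $\mathsf P^k_{f_0}$ for the law of $(f_k,g_k)$ given $Y$. Replacing each draw by the conditional mode gives *alternating optimization*. Although $\mathcal L$ is concave in each block, it need not be jointly concave.

## 3 Global mixing and Bernstein–von Mises theorem

### 3.1 Conditions

Fix a reference pair $(f^*,g^*)\in\Theta\times\mathcal V$, normally a projection of the truth. The algorithms do not use it. With $u=f-f^*$ and $v=g-g^*$, expand
$$\sqrt\lambda\,R(f,g)=R_*+Ku+Lv+B(u,v),$$
where $K,L$ are linear and $B$ is bilinear. Define positive operators $F,H$ by
$$F^2=K^\top K+G^2,\qquad H^2=nO^\top O+L^\top L+\Gamma^2 .$$
Choose an operator $G_0$ with $0\le G_0^2\le G^2$, and introduce the seminorms
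$$|u|^2=\|Ku\|^2+\|G_0u\|^2,\qquad |v|^2=n\|Ov\|^2+\|Lv\|^2 .$$
Then $|u|\le\|Fu\|$ and $|v|\le\|Hv\|$. Throughout, $\gamma$ is a standard normal vector in the appropriate space, and $\rho>0$ is a small number.

**(C1)** For all $u,v$, it holds $|\langle Ku,Lv\rangle|\le\rho\|Ku\|\,|v|$.

**(C2)** For all $f\in\Theta$ and all $v$, it holds $\|B(f-f^*,v)\|\le\rho|v|$.

**(C3)** $\mathbb P(f^*+F^{-1}\gamma\in\Theta)\ge1/2$.

Condition (C1) separates the two blocks of the linearized model. Condition (C2) is the only global one. It does not force $\Theta$ to be small: in Section 4 the set $\Theta$ has an arbitrary fixed radius, and (C2) is achieved by the choice of the penalty. Condition (C3) keeps $f^*$ away from the boundary of $\Theta$.

### 3.2 Effective dimension

Define the effective dimension $\mathtt p$ and the bias $\mathtt b$ by
$$\mathtt p=\mathbb E|F^{-1}\gamma|^2+\mathbb E|H^{-1}\gamma|^2,\qquad
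\mathtt b^2=n\|y^*-Og^*\|^2+\|R_*\|^2+\|Gf^*\|^2+\|\Gamma g^*\|^2 .$$
For $\mathtt x\ge1$ put
$$\mathtt r=\sqrt{\mathtt p}+\mathtt b+\sqrt{2\mathtt x},\qquad
\mathtt D=\mathtt r+\sup_{f\in\Theta}\|K(f-f^*)\|,\qquad k_0=2\lceil\log_2\mathtt D\rceil+5 .$$

**(C4)** For some $\tau$ with $\tau\mathtt r\le\rho$, it holds $\|B(u,v)\|\le\tau|u||v|$ for all $u,v$. Moreover, $\mathtt x\ge5k_0$.

If $\tau\asymp n^{-1/2}$ and $\mathtt r^2\asymp\mathtt p$, the first requirement amounts to $\mathtt p\ll n$. The data enter only through the event
$$\Omega(\mathtt x)=\bigl\{\sqrt n\,\|H^{-1}O^\top\varepsilon\|\le\sqrt{\mathtt p}+\sqrt{2\mathtt x}\bigr\}.$$
By Gaussian concentration, its probability is at least $1-e^{-\mathtt x}$.

### 3.3 Main results

There is an absolute constant $\rho_0>0$ for which the following results hold. We assume (C1)–(C4) with $\rho\le\rho_0$, and $C$ denotes absolute constants. Put
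$$\mathcal A=\{(f,g)\in\Theta\times\mathcal V:\ |f-f^*|\le300\mathtt r,\ |g-g^*|\le300\mathtt r\}.$$

**Theorem 3.1.** *On $\Omega(\mathtt x)$, it holds $\pi(\mathcal A)\ge1-e^{-\mathtt x/2}$, and*
$$\sup_{f_0\in\Theta}\operatorname{TV}(\mathsf P^k_{f_0},\pi)\le2^{-k}\qquad\text{for all }k\ge k_0 .\tag{3.1}$$

Call a point *stationary* if it satisfies the first-order condition for maximizing $\mathcal L$ over $\Theta\times\mathcal V$.

**Theorem 3.2.** *On $\Omega(\mathtt x)$, there is exactly one stationary point, the penalized MLE $(\tilde f,\tilde g)$. From every $f_0\in\Theta$, alternating optimization satisfies $\|F(f_k-\tilde f)\|\le2^{-k}$ for $k\ge k_0$.*

Let
$$\mathbb F=\begin{pmatrix}F^2&K^\top L\\ L^\top K&H^2\end{pmatrix}$$
be the information operator of the linearized model, and let $\Sigma$ be the $ff$-block of $\mathbb F^{-1}$.

**Theorem 3.3.** *Suppose in addition that $\Theta$ contains every $f$ with $|f-f^*|\le300\mathtt r$. Put $\diamondsuit=C(\tau\mathtt r^2+e^{-\mathtt x/2})$ with a sufficiently large absolute constant. Then on $\Omega(\mathtt x)$*
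$$\operatorname{TV}\bigl(\pi,\ \mathcal N((\tilde f,\tilde g),\mathbb F^{-1})\bigr)\le\diamondsuit,\qquad
\|F(\tilde f-f^*-\eta)\|\le2\mathtt b+\diamondsuit .$$
*Here $\eta$ is a centered Gaussian vector, linear in $\varepsilon$, and*
$$4\operatorname{Var}(\eta)\le F^{-2}\le\Sigma\le2F^{-2}.$$

**Corollary 3.4.** *In the setting of Theorem 3.3, let $N$ be a norm on $\mathcal X$ with $N(u)\le c_N\|Fu\|$. Let $m_N$ be the median of $N(F^{-1}\gamma)$, and let $\hat z$ be the posterior $(1-\alpha)$-quantile of $N(f-\tilde f)$. Suppose that $\alpha+\diamondsuit\le1/2$ and $8c_N(\mathtt b+\diamondsuit)\le m_N$. Then $\hat z\ge m_N$ on $\Omega(\mathtt x)$, and*
$$\mathbb P\bigl(N(\tilde f-f^*)\le\tfrac34\hat z\bigr)\ge1-\alpha-2\diamondsuit .$$

## 4 Further results

In this section $n\to\infty$. Constants may depend on the fixed ingredients of each model, but not on $n$, the discretization level $J$, or the truth within the stated class.

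### 4.1 A wave equation with one boundary measurement

Let $U\subset\mathbb R^d$ be a smooth bounded domain with outer normal $\nu$. Put $Q=U\times(0,T)$ and $\Box=\partial_t^2-\Delta$. Let $w_0\in C^\infty(\overline U)$ be strictly positive and harmonic near $\partial U$; for example, $w_0\equiv1$. Consider
$$\Box w+fw=0\ \text{ in }Q,\qquad w(0)=w_0,\quad\partial_tw(0)=0,\qquad w=w_0\ \text{ on }\partial U .$$
The state is the velocity $g=\partial_tw$. It solves
$$\Box g+fg=0,\qquad g|_{\partial U}=0,\qquad g(0)=0,\qquad\partial_tg(0)=\Delta w_0-fw_0 .\tag{4.1}$$
We observe $Og=\partial_\nu g$ in white noise on $L^2(\partial_0U\times(0,T))$, for an open part $\partial_0U$ of the boundary. Assume that for some $x_0\notin\overline U$
$$\partial_0U\supset\{x\in\partial U:(x-x_0)\cdot\nu(x)\ge0\},\qquad T>\sup_{x\in U}|x-x_0| .\tag{4.2}$$
For an integer $s$, the truth belongs to
$$\mathcal F=\{f\in H^s(U):\ f\text{ has compact support in }U,\ \|f\|_{H^s}\le M\}.$$

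Let $\varphi$ be the Carleman weight of Theorem A.3, and put $\varphi_0=\varphi(\cdot,0)$. For a parameter $h$, define
$$R(f,g)=\Bigl(e^{h\varphi}(\Box g+fg),\ \ h^{1/8}e^{h\varphi_0}\bigl(\partial_tg(0)+fw_0-\Delta w_0\bigr)\Bigr)\in L^2(Q)\times L^2(U).$$
The penalty weight and the priors are
$$\lambda=\frac{n}{h\max_{\overline Q}e^{2h\varphi}},\qquad
\|Gf\|^2=\mu\|f\|^2_{H^s(U)},\qquad\|\Gamma g\|^2=\mu\|g\|^2_{H^{s+1}(Q)},\qquad\mu=\mu_0n^{d/(2s+d)} .$$

Fix any $J\ge n$. Let $\mathcal X$ be spanned by the first $J$ singular functions of the embedding $H^s(U)\subset L^2(U)$. Let $\mathcal V$ be spanned by the first $J$ singular functions of the embedding of
$$\{g\in H^{s+1}(Q):\ g|_{\partial U}=0,\ g(0)=0\}$$
into $H^2(Q)$. For a fixed $M'$, let $\Theta\subset\mathcal X$ be any closed convex set with
$$\{f\in\mathcal X:\|f\|_{H^d}\le M+1\}\subset\Theta\subset\{f:\|f\|_\infty\le M'\}.$$

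**Theorem 4.1.** *Assume (4.2) and $s>\max\{d+2,3d/2\}$. Fix $h$ sufficiently large, and fix $\mu_0>0$. The following holds uniformly over $f^\dagger\in\mathcal F$ and $J\ge n$.*

1. *With probability tending to one, (3.1) holds for all $k\ge\log_2n+C$. Theorems 3.2 and 3.3 apply, with $\diamondsuit\to0$.*
2. *$\pi(\|f-f^\dagger\|_{L^2}>Cn^{-s/(2s+d)})\to0$ in probability. This is the minimax rate over $\mathcal F$.*
3. *Let $\alpha<1/2$ and let $\mu_0$ be sufficiently small. The $L^2$-ball around $\tilde f$ with posterior mass $1-\alpha$ contains $f^\dagger$ with probability at least $1-\alpha-o(1)$. Its radius is at most $Cn^{-s/(2s+d)}$ with probability tending to one.*

The same chain gives access to the *ordinary posterior* $\pi^\circ$. This is the posterior for the exact model $Y=A(f)+\sigma\varepsilon$ and the prior $\mathcal N(0,G^{-2})$ restricted to $\Theta$.

**Theorem 4.2.** *In the setting of Theorem 4.1, let $s\ge6d$ and let $\Theta$ lie in a fixed ball of $H^d(U)$. Run $k\ge\log_2n+C$ sweeps from any $f_0\in\Theta$. Then draw once from the Gaussian posterior for the prior $\mathcal N(0,G^{-2})$ and the linearized map*
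$$\hat A(f)=A(f_k)+A'(f_k)(f-f_k).$$
*The total variation distance between $\pi^\circ$ and the law of this draw given $Y$ tends to zero in probability, uniformly in $f_0$, $f^\dagger$ and $J$.*

### 4.2 Interior data without stability

On $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, put $\Lambda=(1-\Delta)^{1/2}$ and $\|\cdot\|_{H^a}=\|\Lambda^a\cdot\|$. Consider the Darcy and Schrödinger operators
$$P_fg=-\nabla\cdot((1+f)\nabla g)\quad(\ell=1),\qquad\qquad P_fg=-\Delta g+(1+f)g\quad(\ell=2).$$
Suppose that $P_{f^\dagger}g^\dagger=\psi$ for a known $\psi$, and that
$$\|f^\dagger\|_{H^s}+\|g^\dagger\|_{H^{s+\ell}}\le M,\qquad\|f^\dagger\|_{C^{2-\ell}}\le M'-1 .$$
We observe $Y=g^\dagger+\sigma\varepsilon$.

Let $\mathcal X=\mathcal V$ consist of the trigonometric polynomials of degree at most $J$, where $J\ge n$. Put $\Theta=\{f\in\mathcal X:\|f\|_{C^{2-\ell}}\le M'\}$ and
$$R(f,g)=\Lambda^{-2}(P_fg-\psi),\quad\lambda=\kappa n,\quad G^2=\mu\Lambda^{2s},\quad\Gamma^2=\mu\Lambda^{2s+2\ell},\quad\mu=n^{d/(2s+2\ell+d)} .$$

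**Theorem 4.3.** *Let $s>d+1$. There is $\kappa_0>0$ such that, for each fixed $\kappa\in(0,\kappa_0]$, the following holds with probability tending to one. The bound (3.1) is valid for all $k\ge\log_2n+C$, and $\pi$ gives mass $1-o(1)$ to the pairs with*
$$\|g-g^\dagger\|+\|(P_f-P_{f^\dagger})g^\dagger\|_{H^{-2}}\le Cn^{-(s+\ell)/(2s+2\ell+d)} .$$

The source $\psi$ is arbitrary, $f^\dagger$ need not be identifiable, and $P_f$ need not be elliptic or invertible on $\Theta$.

### 4.3 A barrier that calming removes

Take $\ell=2$, $d\le3$, $s>d+1$, and
$$\psi\equiv1,\qquad f^\dagger\equiv-2,\qquad g^\dagger\equiv-1,\qquad M'=3 .$$
Here $(P_f-P_{f^\dagger})g^\dagger=f^\dagger-f$, so for small $\kappa$ the sampler of Theorem 4.3 recovers $f^\dagger$ in $H^{-2}$.

The ordinary posterior $\pi^\circ$ uses $A(f)=P_f^{-1}1$, which exists for almost every $f\in\Theta$. The pCN algorithm of Cotter, Roberts, Stuart and White (2013) proposes $\sqrt{1-\beta^2}f+\beta\xi$ with $\xi\sim\mathcal N(0,G^{-2})$, and applies the Metropolis rule for $\pi^\circ$.

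**Theorem 4.4.** *In this example there are $c,\kappa_1>0$ such that the following holds with probability tending to one.*

1. *For every step size $\beta\in(0,1]$, the pCN chain started from the prior is at total variation distance $1-o(1)$ from $\pi^\circ$ at all times $k\le e^{c\mu}$.*
2. *For fixed $\kappa\ge\kappa_1$, it holds $\sup_{f_0}\operatorname{TV}(\mathsf P^k_{f_0},\pi)=1-o(1)$ for all $k\le e^n$.*

Thus the mixing time changes from logarithmic to exponential within the scale $\lambda\asymp\sigma^{-2}$ used by Spokoiny (2019). In particular, Theorem 3.1 fails without a smallness condition.

## 5 Proofs of the main results

In Sections 5.1–5.3 we work on $\Omega(\mathtt x)$, and we decrease $\rho_0$ finitely many times. Up to an additive constant, $-\mathcal L$ equals
$$\mathcal E(u,v)=\tfrac n2\|Ov\|^2+\tfrac12\|\Gamma v\|^2-\langle\zeta,v\rangle+\tfrac12\|R_*+Ku+Lv+B(u,v)\|^2+\tfrac12\|Gu\|^2+\langle Gf^*,Gu\rangle ,$$
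where
$$\zeta=\sqrt n\,O^\top\varepsilon+nO^\top(y^*-Og^*)-\Gamma^2g^* .$$
The Cauchy–Schwarz inequality gives $\|H^{-1}\zeta\|\le\mathtt r$. The variable $u$ ranges over $\Theta-f^*$.

### 5.1 Proof of Theorem 3.1

**Step 1. The state update.** Put $L_u=L+B(u,\cdot)$. Given $u$, the vector $v$ is Gaussian with precision $H_u^2=nO^\top O+L_u^\top L_u+\Gamma^2$. By (C2), $\|H_uv\|\ge(1-\rho)\|Hv\|$, so
$$H_u^2\ge H^2/2 .\tag{5.1}$$
The mean $m$ solves $H_u^2m=\zeta-L_u^\top(R_*+Ku)$. Take the scalar product with $m$ and use (C1) and (C2):
$$\tfrac12\|Hm\|^2\le\bigl\{\mathtt r+(1+\rho)\mathtt b+2\rho\|Ku\|\bigr\}\|Hm\| .$$
Hence
$$|m|\le\|Hm\|\le5\mathtt r+4\rho\|Ku\| .\tag{5.2}$$
By (5.1) and (A.1), $\mathbb E|v-m|^2\le2\mathtt p$, and $|v-m|\le2\mathtt r$ with probability at least $1-e^{-\mathtt x}$. Therefore
$$\pi\bigl(|v|>7\mathtt r+4\rho\|Ku\|\ \big|\ u\bigr)\le e^{-\mathtt x},\qquad
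\mathbb E(|v|^2\mid u)\le(7\mathtt r+4\rho\|Ku\|)^2 .\tag{5.3}$$

**Step 2. The coefficient update.** For large $v$, the conditional precision of $u$ need not resemble $F^2$. We therefore compare densities instead of Hessians. Put
$$a=\mathtt r+2|v|,\qquad z(u)=R_*+Lv+B(u,v).$$
By (C2), $\|z(u)\|\le a$ on all of $\Theta-f^*$. On this set, the conditional law of $u$ has a density with respect to $\mathcal N(0,F^{-2})$ proportional to
$$\exp\{-W(u)-\langle Gf^*,Gu\rangle\},\qquad W(u)=\langle z(u),Ku\rangle+\tfrac12\|z(u)\|^2 .$$
We have $-a|u|\le W(u)\le a|u|+a^2/2$ and $|\langle Gf^*,Gu\rangle|\le a\|Fu\|$. By (C3) and Chebyshev's inequality, the set $(\Theta-f^*)\cap\{|u|\le3a\}$ has Gaussian measure at least $1/2-1/9>1/3$. On it, $W\le4a^2$. Lemma A.1 gives, for every $v$,
$$\pi\bigl(|u|>9\mathtt r+18|v|\ \big|\ v\bigr)\le e^{-\mathtt x},\qquad
\mathbb E(|u|^2\mid v)\le121(\mathtt r+2|v|)^2 .\tag{5.4}$$

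**Step 3. Entering the local set.** Outside an event of probability $2ke^{-\mathtt x}$, none of the exceptional events in (5.3) and (5.4) occurs during the first $k$ sweeps. Then, for $\rho\le1/144$ and $1\le j\le k$,
$$|u_j|\le135\mathtt r+72\rho\|Ku_{j-1}\|\le135\mathtt r+\tfrac12\|Ku_{j-1}\| .$$
Since $\|Ku\|\le|u|$, induction gives $|u_j|\le270\mathtt r+2^{-j}\mathtt D$. With $k_1=\lceil\log_2\mathtt D\rceil$, we obtain
$$|u_j|\le300\mathtt r\quad(k_1\le j\le k),\qquad|v_j|\le300\mathtt r\quad(k_1<j\le k).\tag{5.5}$$
This holds for every initial law. For the stationary chain and $k=k_0$, it gives
$$\pi(\mathcal A^c)\le2k_0e^{-\mathtt x}\le e^{-\mathtt x/2}.$$

**Step 4. Local contraction.** The mixed derivative of $\mathcal E$ in directions $(\dot u,\dot v)$ is
$$\bigl\langle K\dot u+B(\dot u,v),\,L\dot v+B(u,\dot v)\bigr\rangle+\bigl\langle R_*+Ku+Lv+B(u,v),\,B(\dot u,\dot v)\bigr\rangle .$$
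Conditions (C1), (C2) and (C4) imply
$$\bigl|\partial_u\partial_v\mathcal E(u,v)[\dot u,\dot v]\bigr|\le\rho\Bigl(3+\frac{|u|+4|v|}{\mathtt r}\Bigr)|\dot u||\dot v| .\tag{5.6}$$
For $|v|\le300\mathtt r$, condition (C4) also gives
$$\partial_u^2\mathcal E\ge(1-300\rho)^2F^2\ge F^2/2 .\tag{5.7}$$

Let $|v|,|v'|\le300\mathtt r$. Integrate (5.6) along the segment from $v$ to $v'$, and use the moment bound in (5.4):
$$\mathbb E\Bigl(\bigl\|F^{-1}\{\nabla_u\mathcal E(u,v)-\nabla_u\mathcal E(u,v')\}\bigr\|^2\Bigm|v\Bigr)\le C\rho^2|v-v'|^2 .$$
By (5.7) and Lemma A.2, the two conditional laws of $u$ have a coupling with
$$\mathbb E|u-u'|\le\tfrac14|v-v'| .$$
Similarly, let $|u|,|u'|\le300\mathtt r$. Using (5.1) and (5.3), we find a coupling of the two conditional laws of $v$ with $\mathbb E|v-v'|\le\frac14|u-u'|$. Their total variation distance is also at most $\frac14|u-u'|$. The couplings can be chosen measurably (Villani, 2009, Corollary 5.22).

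**Step 5. Coupling two chains.** Run two chains from arbitrary points, independently for $k_1$ sweeps. Use the couplings of Step 4 in sweeps $k_1+1,\dots,k-1$, as long as both chains satisfy (5.5). In sweep $k$, use a maximal coupling for the state. If the states agree, draw the same coefficient. In all other cases use independent updates.

Each chain has the correct marginal law, so Step 3 applies to both. On the event (5.5), the distance between the coefficients at time $k_1$ is at most $600\mathtt r\le2^{10+k_1}$. Its expectation, restricted to the event that (5.5) has held so far, decreases by a factor of 16 in each sweep. Hence
$$\bar d(k):=\sup_{f_0,f_0'}\operatorname{TV}(\mathsf P^k_{f_0},\mathsf P^k_{f_0'})\le2^{5k_1+14-4k}+4ke^{-\mathtt x} .$$
For $k_0\le k\le2k_0$, each term is at most $2^{-k-1}$, because $k_0=2k_1+5$ and $\mathtt x\ge5k_0$.

The function $\bar d$ is submultiplicative, and every $k\ge k_0$ is a sum of integers from $[k_0,2k_0]$. Thus $\bar d(k)\le2^{-k}$ for all $k\ge k_0$. Averaging $f_0'$ over $\pi$ proves (3.1). ∎

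### 5.2 Proof of Theorem 3.2

Let $u$ minimize $\mathcal E(\cdot,v)$ over $\Theta-f^*$, and put $K_v=K+B(\cdot,v)$. Since $0\in\Theta-f^*$, we have $\langle\nabla_u\mathcal E(u,v),u\rangle\le0$. This reads
$$\|K_vu\|^2+\|Gu\|^2\le-\langle R_*+Lv,K_vu\rangle-\langle Gf^*,Gu\rangle .$$
So the square root of the left side is at most $\mathtt b+|v|$. By (C2),
$$|u|\le\|Fu\|\le\mathtt r+2|v| .$$
Together with (5.2), this shows that alternating optimization satisfies (5.5) for all $k$. It also shows that every fixed point has $|u|\le12\mathtt r$ and $|v|\le6\mathtt r$.

Let $u,u'$ be the minimizers for $v,v'$, and suppose that all four seminorms are at most $300\mathtt r$. Add the two variational inequalities and use (5.6) and (5.7):
$$\tfrac12\|F(u-u')\|^2\le\bigl\langle\nabla_u\mathcal E(u',v')-\nabla_u\mathcal E(u',v),\,u-u'\bigr\rangle\le C\rho|v-v'|\,|u-u'| .$$
Thus $\|F(u-u')\|\le|v-v'|/4$. The same argument gives the factor $1/4$ for the state update. There is therefore at most one fixed point.

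The function $\mathcal E$ is strictly convex in each block, so fixed points and stationary points coincide. A global minimizer exists because $\Theta$ is compact and $\Gamma^2>0$. Finally, for $k\ge k_0$,
$$\|F(f_k-\tilde f)\|\le600\mathtt r\cdot16^{-(k-k_1)}\le2^{-k}.\qquad∎$$

### 5.3 Proof of Theorem 3.3 and Corollary 3.4

Let $\mathcal E_0$ be $\mathcal E$ with $B$ replaced by zero. It is quadratic with Hessian $\mathbb F$. Put $P=F^{-1}K^\top LH^{-1}$. By (C1), $\|P\|\le\rho$, and so $\mathbb F\ge\frac12\operatorname{diag}(F^2,H^2)$. Block inversion gives
$$F\Sigma F=(I-PP^\top)^{-1},\qquad F(\mathbb F^{-1})_{fg}H=-P(I-P^\top P)^{-1}.$$
Define $\eta=\sqrt n\,(\mathbb F^{-1})_{fg}O^\top\varepsilon$. Since $nO^\top O\le H^2$, these formulas give the stated inequalities for $\Sigma$ and $\operatorname{Var}(\eta)$.

The unconstrained minimizer of $\mathcal E_0$ is
$$\bar\omega=\omega_{\rm b}+\mathbb F^{-1}(0,\sqrt n\,O^\top\varepsilon)$$
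with a deterministic $\omega_{\rm b}$. For $\omega=(u,v)$,
$$\|\mathbb F^{1/2}\omega\|^2=n\|Ov\|^2+\|Ku+Lv\|^2+\|Gu\|^2+\|\Gamma v\|^2 .$$
The Cauchy–Schwarz inequality therefore yields $\|\mathbb F^{1/2}\omega_{\rm b}\|\le\mathtt b$ and $\|\mathbb F^{1/2}\bar\omega\|\le3\mathtt r$.

Identify $\mathcal A$ with its translate in the variables $(u,v)$. By (A.1) and the assumption on $\Theta$, the law $\pi_0=\mathcal N(\bar\omega,\mathbb F^{-1})$ satisfies $\pi_0(\mathcal A^c)\le2e^{-\mathtt x}$. The derivative of $\mathcal E-\mathcal E_0$ in the direction $(\dot u,\dot v)$ is
$$\langle K\dot u+L\dot v,B(u,v)\rangle+\bigl\langle R_*+Ku+Lv+B(u,v),\,B(\dot u,v)+B(u,\dot v)\bigr\rangle .$$
Hence
$$\|\mathbb F^{-1/2}\nabla(\mathcal E-\mathcal E_0)\|\le C\tau\mathtt r^2\qquad\text{on }\mathcal A .\tag{5.8}$$
Apply Lemma A.2 to the restrictions of $\pi$ and $\pi_0$ to the convex set $\mathcal A$, and add the two tail probabilities. This gives
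$$\operatorname{TV}(\pi,\pi_0)\le C(\tau\mathtt r^2+e^{-\mathtt x/2}).$$

By Section 5.2, the minimizer $\tilde\omega$ of $\mathcal E$ is an interior point of $\mathcal A$. So $\nabla\mathcal E(\tilde\omega)=0$, and (5.8) gives $\|\mathbb F^{1/2}(\tilde\omega-\bar\omega)\|\le C\tau\mathtt r^2$. This permits recentering $\pi_0$ at $\tilde\omega$, and it proves the expansion of $\tilde f$.

For the corollary, let $z$ be the $(1-\alpha-\diamondsuit)$-quantile of $N(F^{-1}\gamma)$. The Gaussian approximation, Anderson's inequality and $\Sigma\ge F^{-2}$ give $\hat z\ge z\ge m_N$ on $\Omega(\mathtt x)$. On the same event,
$$N(\tilde f-f^*)\le N(\eta)+c_N(2\mathtt b+\diamondsuit)\le N(\eta)+z/4 .$$
Anderson's inequality also gives $\mathbb P(N(2\eta)\le z)\ge1-\alpha-\diamondsuit$. Since $e^{-\mathtt x}\le\diamondsuit$, the claim follows. ∎

### 5.4 Proof of Theorem 4.1

**Step 1. The reference pair.** By Section A.3, $\|g^\dagger\|_{H^{s+1}(Q)}\le C$. Let $f^*$ and $g^*$ be the orthogonal projections of $f^\dagger$ and $g^\dagger$ onto $\mathcal X$ and $\mathcal V$, in $H^s$ and $H^{s+1}$ respectively. Then $f^*\in\Theta$ and $\|g^*\|_\infty\le C$. The singular value bounds of Section A.3 and $J\ge n$ give
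$$\|f^*-f^\dagger\|_{L^2}+\|g^*-g^\dagger\|_{H^2}\le C/n .\tag{5.9}$$

**Step 2. Conditions (C1) and (C2).** In this step the constants do not depend on $h$. The two components of the residual give
$$\begin{aligned}
K_1u&=\sqrt\lambda\,e^{h\varphi}g^*u, & K_2u&=\sqrt\lambda\,h^{1/8}e^{h\varphi_0}w_0u,\\
L_1v&=\sqrt\lambda\,e^{h\varphi}(\Box v+f^*v), & L_2v&=\sqrt\lambda\,h^{1/8}e^{h\varphi_0}\partial_tv(0),
\end{aligned}$$
and $B(u,v)=(\sqrt\lambda\,e^{h\varphi}uv,\,0)$.

Multiply (A.2) by $\lambda$. For large $h$, the term $f^*v$ is absorbed into the left side. Since $\lambda he^{2h\varphi}\le n$, we get
$$\lambda h^{1/2}\|e^{h\varphi_0}\partial_tv(0)\|^2+\lambda h^3\|e^{h\varphi}v\|^2\le C|v|^2 .$$
Consequently,
$$\|L_2v\|\le Ch^{-1/8}|v|,\qquad\|B(u,v)\|\le Ch^{-3/2}\|u\|_\infty|v| .\tag{5.10}$$
Since $\varphi\le\varphi_0$ and $\min w_0>0$, we also have $\|K_1u\|\le Ch^{-1/8}\|K_2u\|$. Thus
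$$|\langle Ku,Lv\rangle|\le\|K_1u\||v|+\|K_2u\|\|L_2v\|\le Ch^{-1/8}\|Ku\||v| .$$
On $\Theta$ we have $\|f-f^*\|_\infty\le2M'$. So (C1) and (C2) hold with $\rho=\rho_0$ once $h$ is large. We fix such an $h$, which does not depend on $\mu_0$.

**Step 3. Effective dimension.** We now have $\|Ku\|^2\asymp n\|u\|_{L^2}^2$. By the trace theorem, $|v|^2\le Cn\|v\|^2_{H^2}$. By (5.9), $\mathtt b^2\le C\mu$ for large $n$.

Let $u_j$ be the coordinates of $u$ in the $L^2$-normalized singular basis, and put $q=(n/\mu)^{d/(2s)}$. Then
$$\mu/q=\mu_0^{1+d/(2s)},\qquad\|Gu\|^2\asymp n\sum_j(j/q)^{2s/d}u_j^2 .$$
Choose $\|G_0u\|^2=cn\sum_{j>q}(j/q)^2u_j^2$, with $c$ so small that $G_0^2\le G^2$. Then
$$|u|^2\asymp n\bigl(\|u\|_{L^2}^2+q^{-2}\|u\|^2_{H^d}\bigr),\qquad
\|u\|_\infty^2\le C\|u\|_{L^2}\|u\|_{H^d}\le\frac{Cq}{n}|u|^2 .\tag{5.11}$$
By (5.10), we may take $\tau=C\sqrt{q/n}\asymp(n/\mu)^{-1/2}$.

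Since $s>3d/2$,
$$\mathbb E|F^{-1}\gamma|^2\le C\sum_j\frac{1+(j/q)^2}{1+(j/q)^{2s/d}}\le Cq .$$
The map $S\mapsto\operatorname{tr}\{S(S+\Gamma^2)^{-1}\}$ is increasing on nonnegative operators. Therefore
$$\mathbb E|H^{-1}\gamma|^2\le\sum_j\min\bigl\{1,\ C(n/\mu)j^{-2(s-1)/(d+1)}\bigr\}\le C(n/\mu)^{(d+1)/(2s-2)} .$$
Take $\mathtt x=q$. Since $s>d+2$,
$$\tau\mathtt r^2\le C(n/\mu)^{(d+1)/(2s-2)-1/2}\to0 .$$
Also $\mathtt D\le C\sqrt n$, so $k_0\le\log_2n+C$. Hence (C4) holds for large $n$.

If $|u|\le300\mathtt r$, then $\|u\|_{H^d}\le Cq\mathtt r/\sqrt n\le C\tau\mathtt r^2\to0$, so $f^*+u\in\Theta$. This gives (C3) and the additional assumption of Theorem 3.3. Part 1 follows.

**Step 4. Rate and coverage.** Theorem 3.3 and (A.1), applied with $\mathbb E|F^{-1}\gamma|^2\le Cq$, show that
$$\pi\bigl(|f-\tilde f|+|f-f^*|>C\sqrt q\bigr)\to0\quad\text{in probability}.\tag{5.12}$$
Since $\sqrt{q/n}\asymp n^{-s/(2s+d)}$, this proves the upper bound in part 2 and the bound on the radius in part 3.

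For $f,f'\in\mathcal F$, the difference $v=g_f-g_{f'}$ solves
$$\Box v+fv=-(f-f')g_{f'},\qquad v(0)=0,\qquad\partial_tv(0)=-(f-f')w_0 .\tag{5.13}$$
The function $g_{f'}$ is bounded, so (A.3) gives $\|A(f)-A(f')\|\le C\|f-f'\|_{L^2}$. The Kullback–Leibler divergences are thus at most a constant times those of the direct white noise model. The usual Fano bound with compactly supported bumps (Tsybakov, 2009, Chapter 2) gives the lower bound $cn^{-s/(2s+d)}$.

Finally, apply Corollary 3.4 with $N=\|\cdot\|_{L^2}$ and $c_N=Cn^{-1/2}$. We have $F^2\le CnI+G^2$, and the right side has at least $\lfloor q\rfloor$ eigenvalues below $C'n$. By Anderson's inequality, $m_N\ge c\sqrt{q/n}$. These constants, and the one in $\mathtt b^2\le C\mu$, do not depend on $\mu_0$. The bias condition therefore holds for small $\mu_0$ and large $n$. By (5.9), $\|f^*-f^\dagger\|_{L^2}\le m_N/4$ eventually, so the ball covers $f^\dagger$ with the stated probability. ∎

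### 5.5 Proof of Theorem 4.2

**Step 1. The forward map.** By (A.3) and the Duhamel series for (4.1), $A$ is smooth on $L^\infty(U)$, with derivatives bounded on bounded sets.

Apply (A.2) to the solution of (5.13) with $f\in\Theta$ and $f'=f^\dagger$. For large $h$, the terms $fv$ and $(f-f^\dagger)g^\dagger$ are absorbed into the left side, the latter because $\varphi\le\varphi_0$. The same argument applies to the linearized equation. This gives the classical stability bounds
$$\|A(f)-y^*\|\ge c\|f-f^\dagger\|_{L^2},\qquad\|A'(f^\dagger)u\|\ge c\|u\|_{L^2} .\tag{5.14}$$

Define
$$\Xi=1+\sup\bigl\{|\langle\varepsilon,A'(f)u\rangle|+|\langle\varepsilon,A''(f)[u,u']\rangle|\bigr\}.$$
The supremum is over $f\in\Theta$ and $u,u'$ in the unit ball of $H^d$. Balls of $H^d(U)$ have metric entropy $O(1/\delta)$ at scale $\delta$ in the supremum norm. Dudley's entropy bound therefore gives $\mathbb E\Xi\le C$.

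Put $\delta_n=q^2n^{-1/2}\log n$. Since $s\ge6d$, we have $q\le Cn^{1/13}$. Hence
$$n\delta_n^3\to0,\qquad\sqrt n\,\delta_n^2\to0,\qquad\|f^*-f^\dagger\|_{H^d}\le C/n .$$
By (3.1), (5.11) and (5.12), we may assume that $\|f_k-f^*\|_{H^d}\le\delta_n$.

**Step 2. Localization of both posteriors.** For $\bar A\in\{A,\hat A\}$, the negative log-likelihood is, up to a constant,
$$\Phi_{\bar A}(u)=\tfrac n2\|\bar A(f^*+u)-y^*\|^2-\sqrt n\,\langle\varepsilon,\bar A(f^*+u)-A(f^*)\rangle .$$
Its domain is $\Theta-f^*$ for $A$, and all of $\mathcal X$ for $\hat A$. Taylor's formula gives
$$\|\hat A(f^*+u)-y^*-A'(f^\dagger)u\|\le C\delta_n\|u\|_\infty+C\delta_n^2 .$$
By (5.11), $n\delta_n^2\|u\|_\infty^2=o(1)|u|^2$. Put
$$\mathcal Q(u)=c_1n\|u\|^2_{L^2}-\tfrac12\|G_0u\|^2$$
with a small $c_1>0$. In both cases, (5.14) and (5.11) show that the first term of $\Phi_{\bar A}$ lies between $\mathcal Q(u)/2-C$ and $Cq|u|^2+C$. The absolute value of the second term is at most
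$$\Xi\sqrt n\,(\|u\|_{H^d}+\delta_n^2)\le C\Xi(q|u|+1).$$
So $W=\Phi_{\bar A}-\mathcal Q/2$ satisfies
$$-C\Xi(q|u|+1)\le W(u)\le C\Xi(q|u|^2+q|u|+1).$$

The quadratic form $\mathcal Q(u)+\|Gu\|^2$ is comparable to $\|Fu\|^2$. The centered Gaussian law with this precision gives mass at least $1/2$ to a set $\{|u|\le C\sqrt q\}\subset\Theta-f^*$. On that set, $W\le C\Xi q^2$. Apply Lemma A.1 with this Gaussian law, the seminorm $c|u|$, the linear term $\langle Gf^*,Gu\rangle$, and $a=C\Xi q$.

It follows that both posteriors give mass $1-o(1)$ to $\{|u|\le C\Xi q\}$. With probability tending to one, this set lies in $\{\|u\|_{H^d}\le\delta_n\}$, which is a subset of $\Theta-f^*$.

**Step 3. Comparison.** On the last set, Taylor's formula gives
$$|\Phi_A-\Phi_{\hat A}|\le Cn\delta_n^3+C\Xi\sqrt n\,\delta_n^2\to0$$
in probability. The two posteriors are therefore close in total variation, uniformly over the admissible $f_k$. Averaging over $f_k$ completes the proof. ∎

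### 5.6 Proof of Theorem 4.3

Let $(f^*,g^*)$ be the Fourier projection of the truth. Choose $m$ with $d/2+1<m<s-d/2$, and put $G_0^2=\mu\Lambda^{2m}$. In the verification of the conditions, the constants do not depend on $\kappa\le1$.

We have $|v|\ge\sqrt n\|v\|$. Multiplication by a $C^j$ function is bounded on $H^{-j}$, and $\|g^*\|_{C^2}\le C$. Hence
$$\|Lv\|\le C\sqrt\kappa\,|v|,\qquad\|B(u,v)\|\le C\sqrt\kappa\,\|u\|_{C^{2-\ell}}|v|,\qquad\|Ku\|\le C\sqrt n\,\|u\|_{H^{-\ell}} .$$
So (C1) and (C2) hold with $\rho=C\sqrt\kappa$. By Sobolev embedding, $\|u\|_{C^1}\le C\mu^{-1/2}|u|$, and we may take $\tau=C\sqrt{\kappa/\mu}$.

By the monotonicity used in Section 5.4,
$$\mathtt p\le C\sum_{j\in\mathbb Z^d}\min\bigl\{1,(n/\mu)(1+|j|)^{-2s-2\ell}\bigr\}+C\sum_{j\in\mathbb Z^d}(1+|j|)^{2m-2s}\le C\mu .$$
The $L^2$ projection errors are $O(1/n)$, so $\mathtt b^2\le C\mu$. With $\mathtt x=\mu$, we get $\tau\mathtt r\le C\sqrt\kappa$ and $\mathtt D\le C\sqrt n$. This gives (C4).

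Condition (C3) holds because $\mathbb E\|F^{-1}\gamma\|_{H^m}^2\le C/\mu\to0$ and $\|f^*-f^\dagger\|_{H^m}\to0$. Choose $\kappa_0$ with $C\sqrt{\kappa_0}\le\rho_0$ and apply Theorem 3.1. For fixed $\kappa$, the stated rate is the bound $C\sqrt{\mu/n}$ that follows from $|v|,\|Ku\|\le300\mathtt r$. ∎

### 5.7 Proof of Theorem 4.4

Let $e(f)$ be the lowest eigenvalue of $P_f$. It is concave in $f$ and 1-Lipschitz in the supremum norm, with $e(0)=1$ and $e(f^\dagger)=-1$. For $f\in\Theta$, all other eigenvalues are positive.

Let $\phi_f>0$ be the ground state with $\|\phi_f\|=1$. The eigenvalue equation gives $\|\phi_f\|_{H^2}\le7$ on $\Theta$. Since $d\le3$, it follows that $\int\phi_f\ge1/\|\phi_f\|_\infty\ge c_0$ for some $c_0>0$. Testing the residual against $\phi_f$ gives
$$\Bigl|e(f)\langle g,\phi_f\rangle-\int\phi_f\Bigr|\le7\|R(f,g)\| .\tag{5.15}$$

We work on the event $\|\varepsilon\|_{H^{-2}}\le\log n$, whose probability tends to one. Under the unrestricted priors, $\sqrt\mu\|f\|_\infty$ and $\sqrt\mu\|g\|_{H^2}$ are sub-Gaussian, uniformly in $J$. By the Cameron–Martin formula, a ball of fixed radius around a fixed constant function, in either norm, has prior mass at least $e^{-C\mu}=e^{-o(n)}$.

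**Part 1.** Put $y(f)=\|A(f)+1\|$. Since $\|A(f)\|_{H^2}\le1+3\|A(f)\|$, the negative log-likelihood ratio $\Phi$ relative to the truth satisfies
$$\bigl|\Phi(f)/n-y(f)^2/2\bigr|\le o(1)\,(1+y(f)).$$
If $e(f)>0$, then (5.15) with $g=A(f)$ gives
$$y(f)\ge\langle A(f)+1,\phi_f\rangle\ge c_0\bigl(1+1/e(f)\bigr).$$
Near $f^\dagger$ we have $y(f)\le C\|f-f^\dagger\|_\infty$. Hence $\pi^\circ(e>0)\le e^{-cn}$.

The set $S_0=\{\|f\|_\infty\le1/2\}$ has prior mass $1-o(1)$, and $y\le3$ on it. Fix $\delta\in(0,1/2)$ such that $y\ge4$ on $S_1=\{f\in\Theta:0<e(f)<\delta\}$. Start the chain from the prior conditioned on $S_0$. Bounding the initial density with respect to $\pi^\circ$ and using invariance, we get at each time
$$\mathbb P(f_k\in S_1)\le2\exp\Bigl(\sup_{S_0}\Phi-\inf_{S_1}\Phi\Bigr)\le e^{-n}.$$

If $e(f)\ge\delta$, concavity gives
$$e\bigl(\sqrt{1-\beta^2}f+\beta\xi\bigr)\ge\delta-\|\xi\|_\infty .$$
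So a single step jumps over $S_1$ with probability at most $e^{-2c\mu}$, for some $c>0$. The chain therefore leaves $\{e\ge\delta\}$ within $k$ steps with probability at most $k(e^{-n}+e^{-2c\mu})$. This proves part 1.

**Part 2.** Put
$$S=\{\|R\|\le c_0/8,\ e(f)>0\},\qquad S'=\{\|R\|>c_0/8\}.$$
Outside $S'$, (5.15) gives $e(f)\langle g,\phi_f\rangle>0$. In particular, $\|g+1\|\ge c_0$ on $S$.

For fixed $g$, the set $\{f\in\Theta:\|R(f,g)\|\le c_0/8\}$ is convex, and $e$ does not vanish on it. So $e$ has constant sign there. A state update does not change $e(f)$. Hence the chain can leave $S$ only through a half-step that ends in $S'$.

Let $\mathsf m$ be the measure on $\Theta\times\mathcal V$ with density
$$\exp\bigl\{-\tfrac n2\|g+1\|^2+\sqrt n\langle\varepsilon,g+1\rangle-\tfrac{\kappa n}2\|R\|^2\bigr\}$$
with respect to the unrestricted priors. It is proportional to $\pi$. The prior expectation of $\exp(\sqrt n\log n\,\|g+1\|_{H^2})$ is $e^{o(n)}$. Therefore
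$$\mathsf m(S)\le e^{-c_0^2n/2+o(n)},\qquad\mathsf m(S')\le e^{-\kappa c_0^2n/128+o(n)} .$$

Small neighborhoods of $(f^\dagger,g^\dagger)$ show that the total mass of $\mathsf m$ is at least $e^{-o(n)}$. So $\pi(S)\to0$. The pair $(0,1)$ also solves the equation, and a small neighborhood of it gives $\mathsf m(S)\ge e^{-4n}$.

For large $\kappa$, the chain started from $\pi(\cdot\mid S)$ therefore leaves $S$ within $k$ sweeps with probability at most
$$2k\,\mathsf m(S')/\mathsf m(S)\le2ke^{-2n}.$$
This proves part 2. ∎

## A Tools

### A.1 Gaussian integrals

Let $|\cdot|$ be a Euclidean seminorm with $|u|\le\|Fu\|$ and $\mathbb E|F^{-1}\gamma|^2\le p$. Let $\xi$ be centered Gaussian with $\operatorname{Var}(\xi)\le F^{-2}$. Gaussian concentration gives, for $x,y\ge0$,
$$\mathbb P(|\xi|>\sqrt p+\sqrt{2x})\le e^{-x},\qquad\mathbb Ee^{y|\xi|}\le e^{y\sqrt p+y^2/2}.\tag{A.1}$$
Anderson's inequality states that $\mathbb P(\xi\in S)\ge\mathbb P(F^{-1}\gamma\in S)$ for every symmetric convex set $S$.

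**Lemma A.1.** *Let $\nu_0=\mathcal N(0,F^{-2})$ and $a\ge\max\{1,\sqrt p\}$. Let $l$ be linear with $|l(u)|\le a\|Fu\|$. Let $W$ be a function on a Borel set $S$ such that*
$$W(u)\ge-a|u|-a^2\ \text{ on }S,\qquad\nu_0(S\cap\{W\le4a^2\})\ge1/3 .$$
*Let $\nu_1$ be the probability measure proportional to $1_Se^{-W-l}\nu_0$. Then $\nu_1(|u|>9ay)\le e^{-a^2y^2}$ for $y\ge1$, and $\int|u|^2d\nu_1\le121a^2$.*

*Proof.* Since $\nu_0(l>3a)<1/12$, the normalizing constant is at least $\frac14e^{-4a^2-3a}\ge e^{-9a^2}$. By Hölder's inequality and (A.1), the unnormalized mass of $\{|u|>9ay\}$ is at most
$$e^{a^2}\,\nu_0(|u|>9ay)^{1/2}\Bigl(\int e^{4a|u|}d\nu_0\Bigr)^{1/4}\Bigl(\int e^{-4l}d\nu_0\Bigr)^{1/4}\le e^{6a^2-16a^2y^2}.$$
This proves the tail bound. Integrating it gives the moment bound. ∎

### A.2 Comparison of measures

The next statement combines Pinsker's inequality with the log-Sobolev and transport inequalities for strongly log-concave measures on convex sets (Bobkov and Ledoux, 2000).

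**Lemma A.2.** *Let $\nu_1\propto e^{-V_1}$ and $\nu_2\propto e^{-V_2}$ be probability measures on a closed convex set with nonempty interior. Suppose that $V_1,V_2$ are smooth and $\nabla^2V_2\ge F^2/2$. Put*
$$I^2=\int\|F^{-1}\nabla(V_1-V_2)\|^2d\nu_1 .$$
*Then $\operatorname{KL}(\nu_1\|\nu_2)\le I^2$ and $\operatorname{TV}(\nu_1,\nu_2)\le I$. Moreover, the two measures have a coupling with $\mathbb E\|F(u_1-u_2)\|^2\le4I^2$.*

### A.3 The wave equation and Sobolev spaces

**Theorem A.3** (Baudouin, de Buhan and Ervedoza, 2013, Section 2). *Assume (4.2). There are $\beta_0\in(0,1)$ and $\lambda_0,C_0,h_0,C>0$ such that the weight*
$$\varphi(x,t)=\exp\{\lambda_0(|x-x_0|^2-\beta_0t^2+C_0)\}$$
*has the following property. Let $h\ge h_0$, and let $v\in C([0,T];H_0^1(U))\cap C^1([0,T];L^2(U))$ satisfy $\Box v\in L^2(Q)$ and $v(0)=0$. Then*
$$h^{1/2}\!\int_Ue^{2h\varphi_0}|\partial_tv(0)|^2+h^3\!\int_Qe^{2h\varphi}v^2\le C\!\int_Qe^{2h\varphi}|\Box v|^2+Ch\!\int_0^T\!\!\int_{\partial_0U}e^{2h\varphi}|\partial_\nu v|^2 .\tag{A.2}$$

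The cited estimate is stated on $(-T,T)$, and we apply it to the odd extension of $v$. No condition at time $T$ is required.

For the same functions $v$ and a bounded potential $f$, the energy and hidden regularity estimates (Lasiecka, Lions and Triggiani, 1986) give
$$\sup_t\bigl(\|v(t)\|_{H^1}+\|\partial_tv(t)\|\bigr)+\|\partial_\nu v\|\le C\bigl(\|\partial_tv(0)\|+\|\Box v+fv\|\bigr).\tag{A.3}$$
The constant depends on $f$ only through a bound on $\|f\|_\infty$.

We also use higher regularity (Evans, 2010, Section 7.2). If $\Box v\in H^j(Q)$, $\partial_tv(0)\in H^j(U)$ and the compatibility conditions hold, then $v\in H^{j+1}(Q)$, with the corresponding norm bound. For (4.1) with $f\in\mathcal F$, the compatibility conditions hold because $fg$ and $\partial_tg(0)$ vanish near $\partial U$. Multiplication by $f$ is bounded on $H^j(Q)$ for $j\le s$. Induction on $j$ gives $\|g_f\|_{H^{s+1}(Q)}\le C$, uniformly on $\mathcal F$.

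Finally, the singular values of $H^s(U)\subset L^2(U)$ are of exact order $j^{-s/d}$, and those of $H^{s+1}(Q)\subset H^2(Q)$ are $O(j^{-(s-1)/(d+1)})$. By interpolation, $\|u\|^2_{H^d}\asymp\sum_jj^2u_j^2$ in the singular basis. For these facts and the entropy bound used in Section 5.5, see Edmunds and Triebel (1996).
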